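# Hearing the shape of a sampled manifold via metric measure Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\rho$-spectrum of a finite metric measure space lists the Laplace eigenvalues of its neighbourhood graph at every radius $\rho$. We prove that the $\rho$-spectrum of a single i.i.d. sample consistently determines the closed Riemannian manifold from which the sample was drawn, together with the sampling density. One estimator works for all smooth connected manifolds of dimension at least two, including those that share their Laplace–Beltrami spectrum. No genericity is assumed and no eigenvector is observed. The information lies in the jumps of the lowest eigenvalues as functions of $\rho$. We also treat arbitrary tie-free discretisations of manifolds with simple spectrum, show that finitely many eigenvalue curves suffice among analytic manifolds, and derive a consistent two sample test.

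## 1. Introduction

Shapes and point clouds are commonly modelled as metric measure spaces (mm-spaces) $(X,d_X,\mu)$. Two such spaces are *isomorphic* if a measure-preserving isometry maps one onto the other. Isomorphism classes of compact spaces with fully supported measure are metrised by the Gromov–Wasserstein distance [13],
$$
GW(X,Y):=\Big\{\inf_{\pi}\iint |d_X(x,x')-d_Y(y,y')|^2\,d\pi(x,y)\,d\pi(x',y')\Big\}^{1/2},
$$
where $\pi$ ranges over the couplings of the two measures. As this distance is hard to compute, one compares signatures instead, and must then ask what a signature forgets.

Building on the operators of Burago, Ivanov and Kurylev [7], Mordant and Munk [16] proposed the following signature. For a space of $K$ points with the uniform measure, the Laplacian of their auxiliary graph is
$$
L^\rho:=K^{-2}\sum_{e:\,d_e<\rho}b_eb_e^\top .
$$
Here $e=\{u,v\}$ runs over pairs of points, $d_e=d_X(u,v)$ and $b_e=\mathbf e_u-\mathbf e_v$. The eigenvalues $0=\lambda_0^\rho\le\dots\le\lambda_{K-1}^\rho$, as functions of $\rho$, form the *$\rho$-spectrum*. Mordant and Munk ask what can be retrieved from it. They obtain necessary conditions for two spaces to be isospectral uniformly in $\rho$, and find that direct reconstruction soon becomes unmanageable.

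For points on a manifold, there is a reason for pessimism. At small radii the rescaled low eigenvalues converge to those of a weighted Laplace–Beltrami operator [6, 9], and the latter do not determine the manifold [15, 19].

We show that the information is lost only in the passage to the limit. Our main result, Theorem 5.1, gives functions $\widehat{\mathcal M}_K$ of the $\rho$-spectrum of $K$ sample points such that
$$
GW(\widehat{\mathcal M}_K,\mathcal M)\to0\quad\text{in probability}
$$
for **every** smooth closed connected manifold $\mathcal M$ of dimension at least two with a smooth positive density.

The mechanism is as follows. When $\rho$ crosses the length of a short edge, the $j$-th eigenvalue jumps by an amount roughly proportional to the squared derivative of the $j$-th eigenfunction along that edge. We see neither the position of the edge nor the sign of the derivative, but all eigenvalues respond to the *same* edge. We prove that the joint distribution of these responses determines the manifold. Multiple eigenvalues could mix the responses, and we prove that sampling always splits them sufficiently.

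The closest earlier results use other data. A manifold is determined by its eigenvalues and the restrictions of its eigenfunctions to a known open set [10]. This rests on the boundary control method [3, 11], which we use as well. Wang, Wyman and Xi [22] recover a metric with simple spectrum from its eigenvalues and squared eigenfunctions, given as functions on a known manifold, and show that their result fails with multiplicities. Finite configurations are determined, under nondegeneracy assumptions, by their exact unlabelled Euclidean distances [5] or by similarity spectra [17]. Distance distributions of continuous spaces are studied in [14]. We know of no earlier consistent estimator of a manifold that uses the eigenvalues of one sample alone.

Section 2 collects classical facts. Section 3 introduces the jump signature and proves that it is a complete invariant. Section 4 shows how to read it from a discretisation and draws a deterministic consequence for uniform isospectrality. Section 5 treats random samples and testing.

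*Notation.* The unit tangent bundle of $M$ is $SM$, and $\omega_m$ is the volume of the unit ball of $\mathbb R^m$. The eigenvalues of an operator $T$ are $\lambda_0(T)\le\lambda_1(T)\le\dots$. For an open set $B$, $L^2(B)$ denotes the square integrable functions vanishing outside $B$. A finite metric space is *tie-free* if distinct pairs have distinct distances. Finite spaces carry the uniform measure. The constants $c,C>0$ do not depend on $K$.

## 2. Classical weighted Laplacian

A *weighted manifold* $\mathcal M=(M,g,\mu)$ is a closed connected manifold of dimension $m\ge2$, with a $C^3$ Riemannian metric $g$ and a probability measure $\mu=p\,\mathrm{vol}_g$, where $p>0$ is $C^3$. It is an mm-space for the geodesic distance. We write $\mathcal M_K\to\mathcal M$ if, after pulling back by diffeomorphisms, the metrics and densities converge in $C^3$. Finite smoothness is allowed in order to obtain compact classes later on.

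The operator
$$
\mathcal Lf:=-p^{-1}\operatorname{div}(p^2\nabla f)
$$
is self-adjoint on $L^2(\mu)$, with eigenvalues $0=\theta_0<\theta_1\le\theta_2\le\dots$. An *eigenbasis* is a real orthonormal sequence with $\phi_0=1$ and $\mathcal L\phi_j=\theta_j\phi_j$. We use three standard facts of elliptic theory.

* **(E1)** The eigenfunctions are $C^3$ and their span is dense in $C^3(M)$. This follows from the $L^q$ and Schauder estimates for $(1+\mathcal L)^{-1}$.
* **(E2)** A solution of $\mathcal Lf=\theta f$ on a connected open set is zero if it vanishes on a nonempty open subset [1]. Hence $\phi_0,\phi_1,\dots$ are linearly independent on every nonempty open set.
* **(E3)** If $\mathcal M_K\to\mathcal M$, the eigenvalues converge, and any sequence of eigenbases has a subsequence converging termwise in $C^1$ to an eigenbasis. This follows from the min–max principle and Schauder estimates.

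The principal symbol of $\mathcal L$ is dual to the metric $h:=g/p$. Let $B^t$ be the open $t$-neighbourhood of a set $B$ for $h$. Tataru's unique continuation theorem [20] holds for time-independent $C^1$ coefficients, and its global form [4, 11] reads as follows. If $B$ is open and a finite-energy solution of $\partial_s^2u+\mathcal Lu=0$ vanishes on $(-t,t)\times B$, then $u(0,\cdot)$ vanishes on $B^t$. We need a well-known consequence.

**Lemma 2.1.** *For $B$ open and $t>0$, the closed span of $\{\cos(s\sqrt{\mathcal L})f: f\in L^2(B),\ |s|<t\}$ is $L^2(B^t)$.*

*Proof.* The span lies in $L^2(B^t)$ by finite speed of propagation. If $u_0$ is orthogonal to it, then $\cos(s\sqrt{\mathcal L})u_0$ vanishes on $(-t,t)\times B$. Mollifying in $s$ and applying Tataru's theorem gives $u_0=0$ on $B^t$. ∎

## 3. The jump signature for a metric measure space

### 3.1. Definition

Let $X$ be a tie-free space of $K$ points. Fix a radius $\rho$ and a window width $w$, and put
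$$
N:=\#\{e:d_e<\rho\},\qquad E:=\{e:\rho\le d_e<\rho+w\}.
$$
For $e\in E$ and $j\ge1$, the normalised jump of the $j$-th eigenvalue is
$$
Y_{e,j}:=N\,\frac{\lambda_j^{d_e+}-\lambda_j^{d_e}}{\lambda_1^\rho},
$$
where $d_e+$ denotes the right limit.

**Definition 3.1.** The *empirical jump signature* of $X$ is
$$
\hat s:=\Big(\operatorname{diam}X,\ (\lambda_j^\rho/\lambda_1^\rho)_{j\ge1},\ |E|^{-1}\sum_{e\in E}\delta_{(Y_{e,j})_{j\ge1}}\Big).
$$
Coordinates $j\ge K$ are set to zero. If $E=\emptyset$ or $\lambda_1^\rho=0$, then $\hat s$ takes a fixed default value.

Since $\operatorname{tr}L^\rho=2N/K^2$, the trace curve gives $N$ and the list of all distances. Thus $\hat s$ is a function of the $\rho$-spectrum. It belongs to $\mathbb R\times\mathbb R^{\mathbb N}\times\mathcal P(\mathbb R^{\mathbb N})$, which we equip with the product and weak topologies and a compatible metric $\mathfrak d$.

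For a weighted manifold, let $\sigma$ be the probability measure on $SM$ under which the base point has density proportional to $p^2$ and the direction is uniform. Set $c_{\mathcal M}:=(m+2)\theta_1^{-1}\int p\,d\mu$.

**Definition 3.2.** The *jump signature* of $\mathcal M$ in an eigenbasis $(\phi_j)$ is
$$
\big(\operatorname{diam}M,\ (\theta_j/\theta_1)_{j\ge1},\ \nu\big),
$$
where $\nu$ is the law of $\big(c_{\mathcal M}\,d\phi_j(v)^2\big)_{j\ge1}$ for $v\sim\sigma$. The set of these signatures over all eigenbases is $\mathcal S(\mathcal M)$.

The set $\mathcal S(\mathcal M)$ is compact by (E3). The first marginal of $\nu$ has mean $(m+2)/m$, so $\nu$ determines the dimension. Replacing $g$ by $r^2g$ while keeping $\mu$ multiplies $\mathcal L$ by $r^{-m-2}$, and changes only the diameter in the signature.

### 3.2. Properties

Call $\Phi=(\phi_1,\dots,\phi_J):M\to\mathbb R^J$ *rich* if the following conditions hold.

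* **(R1)** At every point, the coordinate partial derivatives of $\Phi$ of orders one, two and three are linearly independent.
* **(R2)** The map $\Phi$ is injective, and $d\Phi$ is injective on the set $TM\setminus0$ of nonzero tangent vectors.

Below, products of tangent vectors are taken in the symmetric algebra, which is a polynomial ring.

**Lemma 3.3.** *For all large $J$, the map $\Phi$ is rich. In that case $d\Phi$ is a $C^2$ embedding of $TM\setminus0$.*

*Proof.* By (E1), condition (R1) holds at any given point for large $J$. It is open and persists as $J$ grows, so it holds everywhere for large $J$.

The differential of $d\Phi$ at $(x,v)$ sends $(\xi,\zeta)$ to $\partial^2\Phi(\xi,v)+\partial\Phi(\zeta)$. By (R1), it is injective when $v\ne0$. Hence $\Phi$ on $M$ and $d\Phi/|d\Phi|$ on $SM$ are immersions. They therefore separate distinct points in a neighbourhood of the respective diagonal, and continue to do so as $J$ grows. The remaining pairs form compact sets, and each is separated for large $J$ by (E1). This gives (R2). By homogeneity, $d\Phi$ is proper as a map to $\mathbb R^J\setminus\{0\}$, so it is an embedding. ∎

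The next lemma restores positions and signs on some open set. Its second step is a rigidity argument for the Gauss map of a classical type, compare [8]. Primes refer to a second weighted manifold $\mathcal M'$.

**Lemma 3.4.** *Let $\Phi=(\phi_1,\dots,\phi_J)$ be rich and let $J\le J^*\le\infty$. Assume that $\theta_j=\theta_j'$ for $j\le J^*$, and that $\nu$ and $\nu'$ have the same joint marginal on these coordinates. Then there are a $C^3$ diffeomorphism $F$ from a connected open set $O\subset M'$ onto an open subset of $M$, constants $\alpha\neq0$ and $a>0$, and signs $\epsilon_j$, such that on $O$*
$$
F^*g=\alpha^2g',\qquad p\circ F=\alpha^2p',\qquad \phi_j\circ F=a\epsilon_j\phi_j'\quad(1\le j\le J^*).\tag{3.1}
$$

*Proof.* The dimensions agree. Since $\sigma$ and $\sigma'$ have full support, comparing the supports of $\nu$ and $\nu'$ shows that each $v'\in SM'$ has a partner $v\in SM$ with
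$$
d\phi_j(v)^2=k^2\,d\phi_j'(v')^2\quad(j\le J^*),\qquad k:=(c_{\mathcal M'}/c_{\mathcal M})^{1/2}.\tag{3.2}
$$
For each of the $2^J$ maps $\Psi=k(\pm\phi_1',\dots,\pm\phi_J')$, consider the set of $v'$ that have a partner with $d\Phi(v)=d\Psi(v')$. These sets are closed and cover $SM'$, so one has nonempty interior. Fix the corresponding $\Psi$.

By Lemma 3.3 and homogeneity, $G:=(d\Phi)^{-1}\circ d\Psi$ is defined and $C^2$ on a set of the form $O\times\Gamma$ in a chart of $TM'$, where $O$ is a ball and $\Gamma$ is an open convex cone. The map $G$ preserves length, and (3.2) holds with $v=G(v')$.

*Step 1: $G$ preserves fibres.* Let $(x(t),v(t))$ be the image under $G$ of an affinely parametrised segment in one fibre. Then $d\Phi_{x(t)}(v(t))$ is affine in $t$. Differentiating twice gives
$$
\partial^3\Phi(\dot x,\dot x,v)+\partial^2\Phi(\ddot x,v)+2\partial^2\Phi(\dot x,\dot v)+\partial\Phi(\ddot v)=0 .
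$$
By (R1), $\dot x\cdot\dot x\cdot v=0$, whence $\dot x=0$. Thus $G$ covers a $C^2$ map $F:O\to M$. Since $\Gamma$ is open, it follows that
$$
d\Psi_x=d\Phi_{F(x)}\circ A_x,
$$
where $A_x:T_xM'\to T_{F(x)}M$ is a linear isometry that extends $G$ and is $C^2$ in $x$.

*Step 2: $F$ is a homothety.* Write $A_i=A(\partial_i)$. The identity $\partial_l\partial_i\Psi=\partial_i\partial_l\Psi$ and (R1) give
$$
A_i\cdot\partial_lF=A_l\cdot\partial_iF,\qquad \partial_lA_i=\partial_iA_l .
$$
The $A_i$ are linearly independent and $m\ge2$. Unique factorisation in the first identity therefore yields $dF=\alpha A$ for a scalar $C^1$ function $\alpha$. The second identity then gives $(\partial_l\alpha)A_i=(\partial_i\alpha)A_l$, so $\alpha$ is constant.

If $\alpha=0$, then $F$ is constant and $d\Psi$ takes values in a fixed subspace of dimension $m<J$, contrary to (E2). So $\alpha\ne0$. After shrinking $O$, the map $F$ is a $C^3$ diffeomorphism onto its image, and $F^*g=\alpha^2g'$.

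*Step 3: the operators agree.* We have $\tilde\Phi:=\Phi\circ F=\alpha\Psi+b$ for a constant vector $b$. Put $P:=F^*\mathcal L-\mathcal L'$. This operator has order at most two, $C^1$ coefficients and no term of order zero. The eigenvalue equations give
$$
P\tilde\Phi=\operatorname{diag}(\theta_1,\dots,\theta_J)\,b,
$$
so $\partial_1(P\tilde\Phi)=0$. The map $\tilde\Phi$ satisfies (R1). The third derivatives in the last identity show that the second order coefficients of $P$ vanish. The second derivatives then show that its first order coefficients vanish. Thus $P=0$, and comparison of principal symbols gives $p\circ F=\alpha^2p'$.

*Step 4: the signs.* Let $a=|\alpha|k$ and $1\le j\le J^*$. By (3.2), $d(\phi_j\circ F)=\pm a\,d\phi_j'$ at each point of $O$. One sign $\epsilon_j$ is valid on some ball. On that ball, $u=\phi_j\circ F-a\epsilon_j\phi_j'$ is constant. Since $\mathcal L'u=\theta_ju$ and $\theta_j>0$, the constant is zero. By (E2), $u=0$ on $O$. ∎

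**Theorem 3.5.** *If $\mathcal S(\mathcal M)\cap\mathcal S(\mathcal M')\neq\emptyset$, then $\mathcal M$ and $\mathcal M'$ are isomorphic.*

*Proof.* Rescale $g'$ so that $\theta_1'=\theta_1$. It suffices to prove isomorphism after this rescaling, because the equality of the original diameters then forces the scale factor to be one.

Apply Lemma 3.4 with $J^*=\infty$. Define a unitary operator $U:L^2(\mu)\to L^2(\mu')$ by $U1=1$ and $U\phi_j=\epsilon_j\phi_j'$. It intertwines $\mathcal L$ and $\mathcal L'$.

By (3.1), $F^*h=h'$ and $F^*\mu=\beta\mu'$, where $\beta=|\alpha|^{m+2}$. For $f\in L^2(F(O))$, let $f'=f\circ F$, extended by zero. Then
$$
\langle f,1\rangle=\beta\langle f',1\rangle,\qquad \langle f,\phi_j\rangle=\beta a\epsilon_j\langle f',\phi_j'\rangle\quad(j\ge1).
$$
Parseval's identity gives
$$
\beta\|f'\|^2=\beta^2a^2\|f'\|^2+\beta^2(1-a^2)\langle f',1\rangle^2 .
$$
Taking $f'$ first with zero mean and then with nonzero mean, we obtain $a=\beta=1$. Hence $Uf=f'$.

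The rest of the proof is the boundary control argument, in the algebraic form of [2]. For $x\in O$ and small $t$, we have just shown that
$$
U\,L^2\big(B_h(F(x),t)\big)=L^2\big(B_{h'}(x,t)\big).
$$
Lemma 2.1 extends this to all $t>0$. These subspaces are the spectral subspaces of multiplication by $d_h(F(x),\cdot)$ and by $d_{h'}(x,\cdot)$. So $U$ conjugates these two multiplication operators.

Distances from the points of a nonempty open set separate points. Indeed, suppose $y$ and $z$ have the same distances, and take $x\ne y$ in the set. Let $x_1\neq x$ be a nearby point on a minimising geodesic from $x$ to $y$. Then $d(x,z)=d(x,x_1)+d(x_1,z)$. The same geodesic therefore reaches $z$ at the same time, and $y=z$.

By the Stone–Weierstrass theorem, conjugation by $U$ is thus an algebra isomorphism from $C(M)$ onto $C(M')$. As $U1=1$, we get $Uf=f\circ\psi$ for a measure-preserving homeomorphism $\psi:M'\to M$. Eigenfunctions provide local coordinates, so $\psi$ is a $C^3$ diffeomorphism. It intertwines the operators, hence $\psi^*h=h'$. Finally, $\mu=p^{1+m/2}\mathrm{vol}_h$ shows that $p\circ\psi=p'$. Therefore $\psi^*g=g'$. ∎

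### 3.3. Truncated signatures

Truncating a signature at level $J$ means discarding the coordinates $j>J$ in its last two entries.

**Proposition 3.6.** *Let $\mathcal M$ have real analytic metric and density. There is a finite $J$ such that any real analytic $\mathcal M'$ sharing with $\mathcal M$ a signature truncated at level $J$ is isomorphic to $\mathcal M$.*

*Proof.* Let $\theta_B$ be the first Dirichlet eigenvalue of $\mathcal L$ on a small geodesic ball $B$. Choose $J$ such that $\Phi$ is rich and $\theta_B<\theta_J<\theta_{J+1}$. The last inequality makes richness independent of the eigenbasis. Rescale $g'$ as before and apply Lemma 3.4 with $J^*=J$.

The analytic map $(a\epsilon_j\phi_j')_{j\le J}$ sends $O$ into the compact analytic submanifold $\Phi(M)$. By analytic continuation, it sends all of $M'$ there. Composing with $\Phi^{-1}$ extends $F$ analytically to $M'$, and (3.1) persists. Hence $F$ is a covering that intertwines the operators.

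Suppose that its degree exceeds one. Lift the first Dirichlet eigenfunction of $B$ to two sheets, with opposite signs. The result is orthogonal to all pull-backs and has Rayleigh quotient $\theta_B$. Then $\mathcal L'$ has more eigenvalues below $\theta_J$ than $\mathcal L$, a contradiction. So $F$ is bijective, and comparison of total masses gives $|\alpha|=1$. ∎

## 4. $\rho$-Laplacian for discretised manifolds

Throughout this section, $\mathcal M_K=(M,g_K,\mu_K)\to\mathcal M$ and $\rho=\rho_K\to0$. Distances $d_K$, balls, exponential maps and $L^2$ norms refer to $\mathcal M_K$. Curvatures are uniformly bounded and injectivity radii are uniformly bounded below. Polar coordinates therefore give, uniformly in $x$ and in $0<t\le\rho$,
$$
\mu_K(B(x,\rho))\sim\omega_m\rho^mp(x),\qquad \mu_K\{y:\rho\le d_K(x,y)<\rho+t\}\asymp t\rho^{m-1}.\tag{4.1}
$$
They also show that, if $t=o(\rho)$ and $(x,y)\sim\mu_K\otimes\mu_K$ is conditioned on $\rho\le d_K(x,y)<\rho+t$, then
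$$
\rho^{-1}\exp_x^{-1}(y)\ \text{ converges in law to }\sigma.\tag{4.2}
$$

### 4.1. Convergence of the lower spectrum

Results of the following kind are known [6, 9]. We include the proof because we need convergence in energy along a varying sequence of manifolds. Put $\kappa:=2(m+2)/(\omega_m\rho^{m+2})$ and
$$
\Delta_Kf(x):=\kappa\int_{B(x,\rho)}(f(x)-f(y))\,d\mu_K(y),\qquad D_K(f):=\langle f,\Delta_Kf\rangle .
$$

**Lemma 4.1.** *Let $T_K$ be self-adjoint with $\|T_K-\Delta_K\|\to0$. For each $j$, the min–max value $\lambda_j(T_K)$ is eventually an eigenvalue and tends to $\theta_j$. Let $f_j$ be corresponding orthonormal eigenfunctions. Every subsequence has a further subsequence along which, for some eigenbasis of $\mathcal M$,*
$$
\|f_j-\phi_j\|_2^2+D_K(f_j-\phi_j)\to0\qquad\text{for all }j\ge1.\tag{4.3}
$$

*Proof.* A Taylor expansion in normal coordinates shows that $\Delta_K\phi\to\mathcal L\phi$ uniformly for $\phi\in C^3$. Hence $\limsup\lambda_j(T_K)\le\theta_j$. The operator $\Delta_K$ is multiplication by a function at least $c\rho^{-2}$, minus a compact operator. Thus $\lambda_j(T_K)$ eventually lies below the essential spectrum.

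We use Ponce's compactness theorem [18, Theorem 1.2] in charts. On a ball of $\mathbb R^m$ with $m\geq2$, it states that an $L^2$-bounded sequence $u_K$ is precompact in $L^2$ if
$$
r_K^{-m-2}\iint_{|x-y|<r_K}(u_K(x)-u_K(y))^2\,dx\,dy
$$
is bounded for some $r_K\to0$. Since $D_K(f_j)$ is bounded, we may assume that the $f_j$ converge in $L^2$ to orthonormal functions $\phi_j$, and that $\lambda_j(T_K)\to\vartheta_j\le\theta_j$.

Testing against an eigenfunction $\phi$ of $\mathcal L$ gives $\vartheta_j\langle\phi_j,\phi\rangle=\langle\phi_j,\mathcal L\phi\rangle$. So $\mathcal L\phi_j=\vartheta_j\phi_j$, and orthonormality forces $\vartheta_j=\theta_j$. Finally, $\Delta_K(f_j-\phi_j)\to0$ in $L^2$, which gives (4.3). ∎

**Definition 4.2.** A finite space $X$ is an *$\varepsilon$-discretisation* of $\mathcal M_K$ if a measurable map $\tau:M\to X$ pushes $\mu_K$ to the uniform measure and satisfies $|d_X(\tau x,\tau y)-d_K(x,y)|\le\varepsilon$ for all $x,y$.

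For such a space with $K$ points, put $H:=\kappa KL^\rho$. We identify a function $f$ on $X$ with $f\circ\tau$.

**Lemma 4.3.** *If $\varepsilon=o(\rho^3)$, the conclusions of Lemma 4.1 hold for $H$.*

*Proof.* Define $T_K$ like $\Delta_K$, but integrating over $\{y:d_X(\tau x,\tau y)<\rho\}$. The two kernels differ only where $|d_K-\rho|\le\varepsilon$. Schur's test and (4.1) give $\|T_K-\Delta_K\|\le C\varepsilon\rho^{-3}$. On functions of $\tau$, the operator $T_K$ equals $H$. On their orthogonal complement, it is multiplication by a function at least $c\rho^{-2}$. ∎

### 4.2. Convergence of the jumps

Let $\pi_K$ be $\mu_K\otimes\mu_K$ conditioned on $\{\tau x,\tau y\}\in E$.

**Proposition 4.4.** *Let $X_K$ be tie-free $K$-point $\varepsilon$-discretisations of $\mathcal M_K$, with $\varepsilon=o(\rho^3)$. Assume that the window width $w=w_K$ satisfies the following conditions.*

* **(A)** *Every point lies in between $cKw\rho^{m-1}$ and $CKw\rho^{m-1}$ pairs of $E$.*
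* **(B)** *Under $\pi_K$, the vector $\rho^{-1}\exp_x^{-1}(y)$ converges in law to $\sigma$.*
* **(C)** *For every $j\geq 0$, $w\rho^{-m-4}=o\big(\min\{1,\lambda_{j+1}(H)-\lambda_j(H)\}\big)$.*

*Then the empirical signatures satisfy $\mathfrak d(\hat s_K,\mathcal S(\mathcal M))\to0$.*

*Proof.* It suffices to work along a subsequence on which the eigenvectors $f_j$ of $H$ satisfy (4.3). The first two entries of $\hat s_K$ converge, so only the jumps remain. Fix $j\ge1$ and write $\lambda=\lambda_j(H)$.

*Step 1: the eigenvector hardly moves within the window.* Consider
$$
\tilde H=H+\frac\kappa K\sum_{e\in E}t_eb_eb_e^\top,\qquad t_e\in[0,1].
$$
By (A), $\tilde H-H$ has norm at most $\eta:=Cw\rho^{-3}$ on both $L^2$ and $L^\infty$. Let $\gamma$ be the minimum of $1$ and the two spectral gaps adjacent to $\lambda$. By (C), $\eta/\gamma=o(\rho^{m+1})$. Hence $\lambda_j(\tilde H)$ is simple. By the Davis–Kahan inequality, it has a normalised eigenvector $\tilde f$ with $\|\tilde f-f_j\|_2\le C\eta/\gamma$.

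Write $H=\operatorname{Deg}-W$, including a loop at each point in both terms. Then $\operatorname{Deg}\ge c\rho^{-2}$ and $\|Wu\|_\infty\le\kappa\|u\|_2$. The identity $(\operatorname{Deg}-\lambda)u=Wu+(H-\lambda)u$ yields
$$
\|u\|_\infty\le C\rho^{-m}\|u\|_2+C\rho^2\|(H-\lambda)u\|_\infty .\tag{4.4}
$$
We have $\|(H-\lambda)\tilde f\|_\infty\le2\eta\|\tilde f\|_\infty$, so (4.4) gives $\|\tilde f\|_\infty\le C\rho^{-m}$. Applying it next to $\tilde f-f_j$ gives
$$
\|\tilde f-f_j\|_\infty\le C\rho^{-m}\eta/\gamma=o(\rho),\tag{4.5}
$$
uniformly in $(t_e)$.

*Step 2: the size of a jump.* Since there are no ties, the jump at $d_e$ is obtained by raising the single weight $t_e$ from $0$ to $1$. The derivative of $\lambda_j(\tilde H)$ in $t_e$ is $\kappa K^{-2}(b_e^\top\tilde f)^2$. By (4.5), uniformly in $e\in E$,
$$
Y_{e,j}=\frac{N\kappa\rho^2}{K^2\lambda_1(H)}\Big(\frac{|b_e^\top f_j|}{\rho}+o(1)\Big)^2 .\tag{4.6}
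$$
The fibres of $\tau$ have diameter at most $\varepsilon$, so $1/K=o(\rho^m)$. Then (4.1) gives $2N/K^2\sim\omega_m\rho^m\int p\,d\mu$. The prefactor in (4.6) therefore tends to $c_{\mathcal M}$.

*Step 3: passage to derivatives.* Let $u=f_j-\phi_j$. For $\pi_K$-almost every $(x,y)$, we have $d_K(x,y)\le3\rho/2$. The ball of radius $\rho/4$ around the midpoint of $x$ and $y$ thus lies in $B(x,\rho)\cap B(y,\rho)$. Averaging over this ball,
$$
(u(x)-u(y))^2\le C\rho^{-m}\sum_{z\in\{x,y\}}\int_{B(z,\rho)}(u(z)-u(z'))^2\,d\mu_K(z').
$$
By (A), the marginals of $\pi_K$ are at most $C\mu_K$. Hence
$$
\rho^{-2}\int(u(x)-u(y))^2\,d\pi_K\le CD_K(u)\to0 .
$$
It follows that, in $\pi_K$-probability,
$$
\rho^{-1}(f_j(y)-f_j(x))-d\phi_j\big(\rho^{-1}\exp_x^{-1}y\big)\to0.
$$
Under $\pi_K$, the pair $\{\tau x,\tau y\}$ is uniform on $E$. So (B) and (4.6) show that all finite-dimensional marginals of the empirical jump law converge to those of $\nu$. ∎

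### 4.3. Uniform isospectrality

When the spectrum is simple, which is the generic situation [21], no randomness is needed. The points may be chosen by any rule and their distances may contain errors.

**Theorem 4.5.** *Let $\mathcal M$ and $\mathcal M'$ be non-isomorphic weighted manifolds, and let $\mathcal L$ have simple spectrum. There is $\varepsilon>0$ such that no tie-free $\varepsilon$-discretisation of $\mathcal M$ has the same $\rho$-spectrum as an $\varepsilon$-discretisation of $\mathcal M'$.*

*Proof.* Otherwise there are such pairs with $\varepsilon\to0$. The trace curve shows that both members of each pair are tie-free. Take $\rho=1/\log(1/\varepsilon)$ and $w=\sqrt\varepsilon$.

Lemma 4.3 gives $\theta_j/\theta_1=\theta_j'/\theta_1'$ for all $j$. Both spectra are therefore simple, and (C) holds for both sequences. Since $\varepsilon=o(w)$, conditions (A) and (B) follow from (4.1) and (4.2). By Proposition 4.4, the common empirical signature approaches both compact sets $\mathcal S(\mathcal M)$ and $\mathcal S(\mathcal M')$. This contradicts Theorem 3.5. ∎

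## 5. Statistical inference from a single spectrum

### 5.1. Sampling model and main result

Let $x_1,\dots,x_K$ be i.i.d. with law $\mu$, and equip them with the geodesic distance. The resulting space is almost surely tie-free, because geodesic spheres are null sets. We observe only its $\rho$-spectrum. From now on, $\hat s_K$ is computed with
$$
\rho=1/\log K,\qquad w=K^{-2/3}.
$$

For $R\in\mathbb N$, consider the smooth weighted manifolds for which the dimension, the diameter, the inverse injectivity radius and the quantities $|\nabla^i\mathrm{Riem}|$ and $|\nabla^i\log p|$, $0\le i\le4$, are at most $R$. Let $\mathfrak M_R$ be the closure of this class under the convergence of Section 2. It is sequentially compact by the Cheeger–Gromov theorem. Every smooth weighted manifold belongs to some $\mathfrak M_R$.

**Theorem 5.1.** *There are measurable functions $\widehat{\mathcal M}_K$ of the $\rho$-spectrum of the sample, and numbers $t_K\to0$, such that for every $R$,*
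$$
\sup_{\mathcal M\in\mathfrak M_R}\mathrm P\big(GW(\widehat{\mathcal M}_K,\mathcal M)>t_K\big)\to0\qquad(K\to\infty).
$$
*In particular, $\widehat{\mathcal M}_K$ is consistent for every smooth weighted manifold.*

**Remark 5.2 (Data actually used).** Apart from the trace curve, it is enough to observe $\lambda_1,\dots,\lambda_{J_K}$ on $[\rho,\rho+w]$, where $J_K\to\infty$ arbitrarily slowly. Indeed, the topology on signatures is determined by finitely many coordinates at a time. Errors of size $K^{-4}$ in these eigenvalues are also harmless, since $N/\lambda_1^\rho\asymp K^3\rho^{-2}$.

### 5.2. Asymptotic splitting and proof of the main result

To obtain uniformity, we sample from $\mathcal M_K\to\mathcal M$ and use the notation of Section 4. The empirical measure is $\mathrm P_K$.

**Lemma 5.3.** *With probability tending to one, the sample is a $4\rho^4$-discretisation of $\mathcal M_K$ and satisfies (A). Condition (B) holds in probability.*

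*Proof.* Put $r=\rho^4$. The Voronoi cells of a maximal $r/2$-separated set partition $M$ into $O(r^{-m})$ cells $Q$, of diameter at most $r$ and mass at least $cr^m$. By Chebyshev's inequality, with probability tending to one,
$$
\sum_Q|\mathrm P_K(Q)-\mu_K(Q)|<\min_Q\mu_K(Q).
$$
Let $S$ be a nonempty set of sample points. The cells meeting $S$ either cover $M$ or, by connectedness, touch a further cell. So the closed $2r$-neighbourhood of $S$ has $\mu_K$-mass at least $|S|/K$. Hall's theorem for an atomless measure gives a map $\tau$ pushing $\mu_K$ to $\mathrm P_K$ with $d_K(x,\tau x)\le2r$. This proves the first claim.

Given $x_i$, the number of pairs of $E$ containing it is binomial, with mean of order $Kw\rho^{m-1}=K^{1/3-o(1)}$. Chernoff's inequality and a union bound give (A).

Finally, sum a bounded continuous function of $\rho^{-1}\exp_{x_i}^{-1}x_l$ over the ordered pairs in $E$. With $q=w\rho^{m-1}$, the variance of this sum is $O(K^2q+K^3q^2)=o(K^4q^2)$. By (4.2), the empirical law of these vectors converges to $\sigma$ in probability. Moving the endpoints by $2r=o(\rho)$ does not change the limit, which proves (B). ∎

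It remains to verify (C). Write $\operatorname{gap}(B)$ for the smallest difference between consecutive eigenvalues of a symmetric matrix $B$.

**Lemma 5.4.** *Let $\mathbb G$ be a random matrix with a density on a linear space $\mathcal V$ of real symmetric matrices. Suppose there is no two-dimensional subspace on which all elements of $\mathcal V$ compress to multiples of the identity. Then*
$$
\lim_{t\downarrow0}\ \sup_{B=B^\top}\mathrm P\big(\operatorname{gap}(B+\mathbb G)\le t\big)=0 .
$$

*Proof.* Fix $B$, and choose $V\in\mathcal V$ maximising the number of distinct eigenvalues of $B+V$. If an eigenvalue were multiple, some $V'\in\mathcal V$ would have a non-scalar compression to its eigenspace. A small multiple of $V'$ would split that eigenvalue to first order, contradicting maximality. The discriminant of $B+V$ is thus a nonzero polynomial on $\mathcal V$, and $B+\mathbb G$ almost surely has simple spectrum. The same argument applies to the compression of $\mathbb G$ to any subspace.

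Now take any $B_k$ and $t_k\to0$. Along a subsequence, the eigenvectors of $B_k$ converge and the differences of consecutive eigenvalues converge in $[0,\infty]$. Divide the indices into groups by cutting at the infinite differences.

The corresponding groups of eigenvalues of $B_k+\mathbb G$ move infinitely far apart. After a scalar shift, each group converges to the spectrum of a fixed matrix plus the compression of $\mathbb G$ to a fixed subspace. Those spectra are almost surely simple. Hence $\liminf_k\operatorname{gap}(B_k+\mathbb G)>0$ almost surely, and $\mathrm P(\operatorname{gap}(B_k+\mathbb G)\le t_k)\to0$. ∎

The next proof uses a matrix version of the influence function in [12], where a central limit theorem is proved for simple eigenvalues.

**Proposition 5.5.** *For every $j\geq 0$, $\mathrm P\big(\lambda_{j+1}(H)-\lambda_j(H)\le K^{-3/5}\big)\to0$.*

*Proof.* By Lemmas 4.3 and 5.3, we need only treat the indices $a$ belonging to one multiple eigenvalue $\theta>0$ of $\mathcal L$. Let $f_a$ be the corresponding orthonormal eigenfunctions of the deterministic operator $\Delta_K$, with eigenvalues $\vartheta_a$. We may work along a subsequence satisfying (4.3). As in (4.4), $\|f_a\|_\infty\le C\rho^{-m}$. We write $\tilde O$ for bounds in probability up to powers of $\log K$.

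*Step 1: reduction to a matrix of fixed size.* Given $x_i$, the value $Hf_a(x_i)$ is an average of independent terms bounded by a power of $\log K$. A second moment estimate gives
$$
\|Hf_a-\vartheta_af_a\|_{L^2(\mathrm P_K)}=\tilde O(K^{-1/2}).
$$
Decompose $H$ into blocks with respect to the span of the restricted $f_a$ and its orthogonal complement. The off-diagonal block $H_{12}$ is then $\tilde O(K^{-1/2})$, and the eigenvalues of $H_{11}$ tend to $\theta$. By Lemma 4.3, they account for all eigenvalues of $H$ near $\theta$. Weyl's inequality shows that, with probability tending to one, $H_{22}$ has no eigenvalue in a fixed neighbourhood of $\theta$.

For $t$ near $\theta$, the Schur complement is
$$
H_{11}-t-H_{12}(H_{22}-t)^{-1}H_{21}=H_{11}-t+\tilde O(K^{-1}).
$$
Counting its negative eigenvalues shows that the ordered eigenvalues of $H$ near $\theta$ equal those of $H_{11}$ up to $\tilde O(K^{-1})$.

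*Step 2: linearisation.* In an orthonormal basis, $H_{11}=\Gamma^{-1/2}Q\Gamma^{-1/2}$, where $\Gamma_{ab}=\mathrm P_K(f_af_b)$ and $Q_{ab}=\mathrm P_K(f_aHf_b)$. Put
$$
q_{ab}(x):=\kappa\int_{B(x,\rho)}(f_a(x)-f_a(y))(f_b(x)-f_b(y))\,d\mu_K(y).
$$
Hoeffding's decomposition gives $Q=\operatorname{diag}(\vartheta_a)+(\mathrm P_K-\mu_K)q+\tilde O(K^{-1})$. Expanding $\Gamma^{-1/2}$, we obtain
$$
H_{11}=\operatorname{diag}(\vartheta_a)+(\mathrm P_K-\mu_K)I^K+\tilde O(K^{-1}),\qquad I^K_{ab}:=q_{ab}-\tfrac12(\vartheta_a+\vartheta_b)f_af_b .
$$
By (4.3) and the Cauchy–Schwarz inequality, $I^K$ converges in $L^1$ to
$$
I_{ab}:=2p\langle\nabla\phi_a,\nabla\phi_b\rangle-\theta\phi_a\phi_b .
$$

Choose sets $\Omega_K$ with $\mu_K(\Omega_K)\to1$ on which $I^K-I\to0$ uniformly. Condition on the indices and positions of the sample points outside $\Omega_K$. The other points are i.i.d. with law $\mu_K(\cdot\mid\Omega_K)$, and their proportion tends to one. The central limit theorem for bounded triangular arrays gives
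$$
\sqrt K\,H_{11}=B_K+\mathbb G_K+o_{\mathrm P}(1).\tag{5.1}
$$
Here $B_K$ is determined by the conditioning. The conditional law of $\mathbb G_K$ converges, in probability, to that of a centred Gaussian matrix $\mathbb G$ with the covariance of $I(x)$, $x\sim\mu$. This matrix has a density on $\mathcal V:=\operatorname{span}\{I(x)-I(y):x,y\in M\}$.

*Step 3: nondegeneracy.* Suppose that all elements of $\mathcal V$ compress to scalars on a plane with orthonormal basis $\xi,\zeta$. Set $z=\xi+i\zeta$ and $f=\sum_az_a\phi_a\ne0$. Extending the inner product complex bilinearly, the function
$$
z^\top Iz=2p\langle\nabla f,\nabla f\rangle-\theta f^2
$$
is constant. Its mean is $\theta z^\top z=0$, so it vanishes identically.

Take a point where $|f|$ is maximal, and multiply $f$ by a unimodular constant so that $f>0$ there. At this point $\nabla\operatorname{Re}f=0$, and hence
$$
0<\theta f^2=-2p|\nabla\operatorname{Im}f|^2\le0 .
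$$
This contradiction shows that Lemma 5.4 applies.

The functions $\operatorname{gap}(B+\cdot)$ are $2$-Lipschitz for the operator norm, whatever $B$ is. Thus (5.1), Step 1 and Lemma 5.4 give
$$
\lim_{t\downarrow0}\limsup_K\mathrm P\big(\sqrt K(\lambda_{j+1}(H)-\lambda_j(H))\le t\big)=0 .
$$
The claim follows. ∎

*Proof of Theorem 5.1.* We have $w\rho^{-m-4}=o(K^{-3/5})$. By Lemma 5.3 and Proposition 5.5, every subsequence has a further subsequence along which the hypotheses of Proposition 4.4 hold almost surely. Hence, whenever $\mathcal M_K\to\mathcal M$,
$$
\mathfrak d(\hat s_K,\mathcal S(\mathcal M))\to0\quad\text{in probability}.\tag{5.2}
$$

Fix $R$ with $\mathfrak M_R\neq\emptyset$, and let $\mathcal S_R:=\bigcup_{\mathcal M\in\mathfrak M_R}\mathcal S(\mathcal M)$. This set is compact by (E3). By Theorem 3.5, each $s\in\mathcal S_R$ comes from a unique isomorphism class $\mathcal R(s)$.

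The map $\mathcal R$ is continuous for $GW$. Indeed, let $s_k\to s$. By (E3), every subsequential limit of $\mathcal R(s_k)$ in $\mathfrak M_R$ has $s$ as a signature, and so equals $\mathcal R(s)$. Convergence in $\mathfrak M_R$ implies convergence for $GW$.

Fix a dense sequence in $\mathcal S_R$. Let $\tilde s_K$ be its first term with
$$
\mathfrak d(\hat s_K,\tilde s_K)<\mathfrak d(\hat s_K,\mathcal S_R)+1/K,
$$
and put $\widehat{\mathcal M}_{K,R}:=\mathcal R(\tilde s_K)$. This is measurable. If $\mathcal M_K\to\mathcal M$ in $\mathfrak M_R$, then (5.2) and the continuity of $\mathcal R$ give $GW(\widehat{\mathcal M}_{K,R},\mathcal M_K)\to0$ in probability. By compactness of $\mathfrak M_R$, there are therefore $t_{K,R}\to0$ such that
$$
\sup_{\mathcal M\in\mathfrak M_R}\mathrm P\big(GW(\widehat{\mathcal M}_{K,R},\mathcal M)>t_{K,R}\big)\le t_{K,R}.
$$
Choose $R_K\to\infty$ so slowly that $t_K:=t_{K,R_K}\to0$, and set $\widehat{\mathcal M}_K:=\widehat{\mathcal M}_{K,R_K}$. The classes $\mathfrak M_R$ increase with $R$, so this estimator has the required property. ∎

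### 5.3. Two sample test

The test in [16] concerns the equality of mean spectra. Theorem 5.1 allows us to test isomorphism itself, from one point cloud per object.

**Corollary 5.6.** *Observe the $\rho$-spectra of samples of sizes $K$ and $K'$ from smooth weighted manifolds $\mathcal M$ and $\mathcal M'$. Reject the hypothesis that they are isomorphic when*
$$
GW(\widehat{\mathcal M}_K,\widehat{\mathcal M}'_{K'})>t_K+t_{K'} .
$$
*As $K,K'\to\infty$, the rejection probability tends to zero if they are isomorphic, and to one otherwise.*

*Proof.* Apply Theorem 5.1 and the triangle inequality. ∎

**Remark 5.7 (Finitely many curves).** Let $\mathcal M$ be analytic, and truncate all signatures at the level $J$ of Proposition 3.6. By (5.2), the distance from the empirical signature to the signatures of $\mathcal M$ tends to zero under $\mathcal M$. Under any non-isomorphic analytic alternative, it stays bounded away from zero. So the trace and $J$ eigenvalue curves give a consistent goodness-of-fit test.

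**Remark 5.8 (Limits of the result).** The statistic $\hat s_K$ requires only polynomially many eigenvalue computations. Its inversion rests on compactness, and we obtain neither a rate for $t_K$ nor an efficient algorithm. We do not treat manifolds with boundary, or isospectral finite competitors that discretise no manifold. We also do not decide whether the population $\rho$-spectrum, at all radii, determines the manifold.

### 5.4. Example

Take two isospectral, non-isometric flat tori [15] with their uniform measures. For $\rho$ below both injectivity radii, the characters $e^{2\pi i\langle\xi,x\rangle}$ diagonalise the population $\rho$-Laplacian. The eigenvalue depends only on $|\xi|$, $\rho$ and the common volume. The two population spectra therefore coincide at every radius in our window once $K$ is large. The pointwise Weyl functions coincide as well [22], and every positive eigenvalue is multiple.

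Nevertheless, sampling splits the low eigenvalues by Proposition 5.5. Their jumps then identify the torus, and the test of Corollary 5.6 rejects with probability tending to one.
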